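# Divergence Minimization for Finite Mixtures: Global Convergence, Exact Rates, and Efficiency under Gross Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divergence-minimization (DM) algorithm of Li and Vidyashankar (2025) is a robust counterpart of EM. Its iterates are known to be efficient after $O(\log n)$ steps if a first-order stability condition holds, the start is near the truth, and the data are clean. We relax all three requirements for a class of divergences containing the Hellinger and negative exponential ones. In a regular finite mixture, the DM map contracts locally without first-order stability. Its exact rate is the largest fraction of missing information $\rho$, whatever the divergence. For totally positive components indexed by a compact interval, DM with vanishing floors on weights and spacings converges geometrically to the global minimizer from every start. The Hellinger algorithm for exponential families needs no floors. These results hold for the sample objective and under any fixed fraction of distant outliers. For count data, the iterate after $(\frac12+\delta)\log n/|\log\rho|$ steps is as efficient as maximum likelihood on the clean observations, and the constant $\frac12$ cannot be lowered.

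## 1 Introduction

Finite mixtures are usually fitted by EM, which a few aberrant observations can derail. Minimum divergence estimators resist such observations and remain efficient, but computing them requires minimizing a nonconvex function. Li and Vidyashankar (2025), henceforth LV, proposed the DM algorithm for this task.

Their main result (Theorem 3, which rests on their Theorem 1) assumes that the population surrogate is $\lambda$-strongly convex and first-order stable with a constant $\gamma<\lambda$. It also assumes that the algorithm starts near the true parameter and that the model is correct. The iterate after $(\frac12+\delta)\log n/|\log(\gamma/\lambda)|$ steps is then asymptotically normal and efficient.

This paper strengthens that theorem in three ways. (i) We remove first-order stability, which already fails for a simple Poisson mixture, and replace $\gamma/\lambda$ by the exact rate. (ii) For totally positive components, we remove the need for a good start. (iii) For count data, we prove efficiency in the presence of a fixed fraction of distant outliers and $n^{1/2-\nu}$ arbitrary ones, for any $\nu>0$.

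### 1.1 Background and literature review

Beran (1977), Simpson (1987) and Lindsay (1994) developed the efficiency and robustness theory of minimum divergence estimators. We use two ideas from that work: distant outliers act by rescaling the target, and squared Hellinger residuals control the nonlinear part of the estimating equation. For mixtures, Cutler and Cordero-Braña (1996) introduced the Hellinger algorithm HMIX, and Karlis and Xekalaki (1998) gave a Poisson variant. Al Mohamad and Broniatowski (2016) studied stationarity of the limit points of a related proximal method.

First-order stability was introduced for EM by Balakrishnan, Wainwright and Yu (2017). It is also assumed in the recent local analysis of a robust EM algorithm by Zhang and Hao (2026). The missing-information rate of EM goes back to Dempster, Laird and Rubin (1977); see Douc and Le Corff (2023) and Mallik (2026) for general local rate theorems.

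With fixed weights, mixture likelihoods can have bad local maxima (Jin et al. 2016). The closest work to our global results is Balanov and Bendory (2026). They show that population EM with free weights converges globally for univariate normal location mixtures. Our Lemma 2 adapts the zero count in their Proposition 3.1, which belongs to the total positivity tradition of Karlin (1968) and Lindsay and Roeder (1997). Their convergence theorem allows unbounded means, but it concerns the population likelihood and gives no rate. We work on a compact interval and treat robust divergences, whose M-steps are nonconvex and possibly set-valued. We also cover components outside exponential families, and our rates are uniform over sample and contaminated targets.

Section 2 describes the algorithm and assumptions. Section 3 gives the convergence theorems, and Section 4 their statistical consequences. Section 5 treats an unknown number of components. Appendix A verifies the assumptions, and Appendix B contains the longer proofs.

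## 2 The DM Algorithm for Finite Mixtures

**Mixtures and responsibilities.** Let $\mathcal Y$ be $\{0,1,\dots\}$ with counting measure, or an interval with Lebesgue measure. Unmarked integrals are over $\mathcal Y$. Component densities $h_\phi$ are indexed by a bounded open convex set $\Phi\subset\mathbb R^d$.

Fix $K\ge2$ and a compact set $\mathcal C\subset\Phi$. Put $\bar\Theta=\Delta\times\mathcal C^K$, where $\Delta$ is the closed simplex, parametrized by its first $K-1$ coordinates. For $\theta=(\pi,\phi)$ write
$$p_k(\theta)=\pi_kh_{\phi_k},\qquad f_\theta=\sum_kp_k(\theta),\qquad w_k(\theta)=\frac{p_k(\theta)}{f_\theta},\qquad P_\theta=\sum_k\pi_k\delta_{\phi_k}.$$
The true density is $g=f_{\theta^\star}$, and $P^\star=P_{\theta^\star}$.

**Residuals and divergences.** For a convex generator $G$, we write the residual adjustment function in terms of the density ratio $\tau$:
$$A(\tau)=\tau G'(\tau-1)-G(\tau-1),\qquad \omega(\tau)=\tau A'(\tau)=\tau^2G''(\tau-1).$$
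The next two conditions are in force throughout.

**(A1)** $G$ is continuous on $[-1,\infty)$ and $C^3$ on $(-1,\infty)$, with $G''>0$, $G(0)=G'(0)=0$ and $G''(0)=1$. The functions $A,\omega$ extend continuously to $0$, with $\omega(0)=0$. For some $\alpha\in[0,1)$, $|A(\tau)|+\omega(\tau)\le C(1+\tau^\alpha)$.

**(A2)** $h_\phi(y)$ is positive and $C^2$ in $\phi$, and distinct $\phi$ give distinct distributions. With suprema and infima over $\Phi$, let
$$\bar h=\sup h_\phi,\qquad R=\bar h/\inf h_\phi,\qquad U=1+\sup|\dot h_\phi/h_\phi|+\sup|\ddot h_\phi/h_\phi|^{1/2}.$$
The function $\mathcal E=\bar h\,(R^\alpha U^2)^{1/(1-\alpha)}$ is integrable.

The Hellinger divergence, with $A(\tau)=2(\sqrt\tau-1)$, has $\alpha=\frac12$. The negative exponential divergence and its variant in LV, with $A(\tau)=2-(1+\tau)e^{1-\tau}$ and $A(\tau)=e^{1-1/\tau}-1$, have $\alpha=0$. The envelope condition (A2) replaces the integrability conditions of LV; we do not claim that it follows from them.

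**The algorithm.** By (A1), $G'(\infty)$ is finite, and
$$L(x,z):=zG(x/z-1)-xG'(\infty)=-\int_0^zA(x/v)\,dv$$
is continuous, convex and positively homogeneous on $[0,\infty)^2$. Moreover $|L(x,z)|\le C(z+x^\alpha z^{1-\alpha})$. A *target* is a function $q\ge0$ with $\int q\le1$. Define
$$D_q(\theta)=\int L(q,f_\theta),\qquad Q_q(\theta'\mid\theta)=\sum_k\int L\big(qw_k(\theta),p_k(\theta')\big).$$
These are the objective and surrogate of LV, less the constant $G'(\infty)\int q$. A DM sequence on a compact set $\Theta\subseteq\bar\Theta$ is any sequence with $\theta_{m+1}\in\arg\min_\Theta Q_q(\cdot\mid\theta_m)$.

**Contaminated targets.** Fix an arbitrary lower bound $t_0\in(0,1]$ on the clean fraction. We give targets the metric $\int\min(|q-\tilde q|,g)$ and set
$$\epsilon(q)=\min_{t_0\le t\le1}\int\min(|q-tg|,g).$$
If $q=tg_n+(1-t)\chi$ with $t\ge t_0$, for a density estimate $g_n$ and a contaminating density $\chi$, then
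$$\epsilon(q)\le\int|g_n-g|+\int\min\{(1-t)\chi,g\}.\tag{2.1}$$
The last term is small if the contamination is light. It is also small if the contamination is heavy but lies where $g$ has little mass. Constants below may depend on the model, $G$, $\theta^\star$ and $t_0$, but never on $q$ or the start.

**Lemma 1 (Descent and rescaled targets).** *We have $D_q(\theta')\le Q_q(\theta'\mid\theta)$, with equality at $\theta'=\theta$. For $t\in[t_0,1]$, $D_{tg}(\theta)\ge L(t,1)$, with equality exactly when $f_\theta=g$. If all $\pi_k^\star>0$, then $Q_{tg}(\theta'\mid\theta^\star)\ge L(t,1)$, with equality exactly when $\theta'=\theta^\star$.*

*Proof.* The first claim, due to LV, follows from subadditivity and homogeneity of $L$. Strict convexity of $G$ gives
$$L(x,z)\ge L(t,1)z+\{G'(t-1)-G'(\infty)\}(x-tz),$$
with equality only for $x=tz$. Integrating this, and summing over $k$ in the case of $Q$, gives the other claims. ∎

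## 3 Convergence Guarantees

### 3.1 Contraction Properties

**(A3)** $\theta^\star$ is interior to $\bar\Theta$, and the Fisher information $I$ of $f_\theta$ at $\theta^\star$ is nonsingular.

Let $I_c=\sum_k\int\nabla p_k\nabla p_k^\top/p_k$ be the complete-data information at $\theta^\star$. The matrix
$$I_c-I=\sum_k\int p_k\,\nabla\log w_k\,\nabla\log w_k^\top$$
is positive semidefinite. It is nonzero because $\partial_{\pi_1}\log(w_1/w_K)\neq0$. We use the norm $\|v\|=(v^\top I_cv)^{1/2}$, for which $J=I_c^{-1}(I_c-I)$ is self-adjoint. Its largest eigenvalue $\rho=\|J\|$ lies in $(0,1)$ and is the largest fraction of missing information.

Fix a neighbourhood $N_0\subseteq\bar\Theta$ of $\theta^\star$. A compact set $\Theta$ is *admissible* if $N_0\subseteq\Theta\subseteq\bar\Theta$.

**Theorem 1 (Contraction at the exact rate).** *Assume (A3) and let $\kappa\in(\rho,1)$. For every sufficiently small closed ball $B$ centred at $\theta^\star$, there is $\epsilon_0>0$ such that the following hold when $\epsilon(q)\le\epsilon_0$.*

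1. *For $\theta\in B$, the M-step has a unique solution $M_q(\theta)$, the same for all admissible $\Theta$. The map $M_q$ sends $B$ into $B$ and is $\kappa$-Lipschitz.*
2. *$D_q$ is strictly convex on $B$, and its gradient vanishes at the fixed point $\hat\theta(q)$ of $M_q$. Also $\hat\theta(q)\to\theta^\star$ as $\epsilon(q)\to0$.*
3. *The Jacobian of $M_{tg}$ at $\theta^\star$ is $J$. For each $\kappa'\in(0,\rho)$, there are $c,\epsilon_1>0$ and a nonempty open set of starts in $B$ from which $\|\theta_m-\hat\theta(q)\|\ge c(\kappa')^m$ for all $m$, whenever $\epsilon(q)\le\epsilon_1$.*

**Remark (Comparison with first-order stability).** By (B.2) below, the hypotheses of LV force $\gamma\ge\lambda_{\max}(I_c-I)$ and $\lambda\le\lambda_{\min}(I_c)$. Hence $\rho\le\gamma/\lambda$ whenever they hold.

They can fail on every ball. Take the equal mixture of Poisson laws $h_1,h_5$ with means $1$ and $5$, parametrized by the weight and the means. Then $I_c=\mathrm{diag}(4,0.5,0.1)$, whereas
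$$(I_c-I)_{11}=8\sum_y\frac{h_1(y)h_5(y)}{h_1(y)+h_5(y)}\ge4h_5(2)>0.33.$$
Thus $\gamma/\lambda>3$. Theorem 1 still applies.

### 3.2 Global Properties of the DM Sequences

A function has *at most $S$ sign changes* if its domain splits into at most $S+1$ intervals, on each of which it is nonnegative or nonpositive. A zero of a $C^2$ function counts twice if the first derivative vanishes there, and three times if the second does too. Total positivity enters in the following form.

**(A4)** $d=1$, $\mathcal C=[a,b]$, and $a<\phi_1^\star\le\dots\le\phi_K^\star<b$, with all $\pi_k^\star>0$. Moreover:

- (i) If $x_1<\dots<x_N$ lie in $\Phi$ and the nonzero numbers $c_1,\dots,c_N$ change sign $S$ times, then $\sum_jc_jh_{x_j}$ has at most $S$ sign changes.
- (ii) If $v$ has at most $S$ sign changes and $0<\int|v|\bar hU^2<\infty$, then $x\mapsto\int vh_x$ has at most $S$ zeros in $\Phi$, counted with multiplicity.

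Appendix A verifies (A4) for Poisson components, normal components with known variance, Poisson–Gamma components with known shape or rate, and Poisson–lognormal components with known log-variance. It also shows that (A4) makes mixtures of at most $K$ components identifiable, and implies (A3) when the $\phi_k^\star$ are distinct.

The analogue of the gradient function of Lindsay (1983) is
$$\Lambda(x)=\Lambda_{q,\theta}(x)=\int A(q/f_\theta)\,(h_x-f_\theta).$$
It satisfies $\int\Lambda\,dP_\theta=0$. For $q=tg$, call $P=P_\theta$ *spurious* if $P\ne P^\star$ and every atom $x$ of $P$ satisfies
$$\Lambda(x)=0,\qquad\Lambda'(x)\le0\ \text{ if }x\le\phi_K^\star,\qquad\Lambda'(x)\ge0\ \text{ if }x\ge\phi_1^\star.\tag{3.1}$$
The next proof follows the count of Balanov and Bendory (2026). Monotonicity of $A$ lets that count pass to every divergence and every clean fraction.

**Lemma 2 (Spurious mixtures).** *Under (A4), a spurious $P$ has fewer than $K$ atoms, all in $[\phi_1^\star,\phi_K^\star]$. At each atom $\Lambda'=0<\Lambda''$, and $\Lambda>0$ elsewhere on $\Phi$.*

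*Proof.* Write $f=f_\theta$. Since $A$ is continuous and strictly increasing, $\int A(tg/f)f=A(s)$ for some $s\in(0,\infty)$. Then $\Lambda(x)=\int vh_x$, where $v=A(tg/f)-A(s)$ has the sign of $tg-sf$. By identifiability $v$ is not a.e. zero, and it is integrable as required by Lemma 3 in Appendix B.

Let $i$ be the number of atoms of $P$ in $[\phi_1^\star,\phi_K^\star]$. Let $e\in\{0,1,2\}$ be the number of sides of this interval on which $P$ has further atoms. Let $S$ count the sign changes in the masses of $tP^\star-sP$.

Each sign change involves a negative mass, hence an atom of $P$. An inner atom takes part in at most two, and all the atoms on one outer side together take part in at most one. So $S\le2i+e$. By (A4), $\Lambda$ has at most $S$ zeros, and by (3.1) it has at least $2i+e$.

Hence $S=2i+e$. The inner atoms are exactly double zeros, each occupied side holds one atom, which is a simple zero, and there are no other zeros. So $\Lambda$ does not change sign between the outer atoms, where an end of $\Phi$ replaces any missing outer atom. Since $\int vf=0$,
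$$t\int\Lambda\,dP^\star=\int v\,(tg-sf)>0.$$
Therefore $\Lambda\ge0$ on that interval. A right outer atom would have $\Lambda'<0$ and a left one $\Lambda'>0$, contrary to (3.1). Thus $e=0$, and the assertions about $\Lambda$ follow. Finally $2i=S\le i+K-1$. ∎

We now run DM on the compact convex sets
$$\Theta_\xi=\{\theta\in\bar\Theta:\ \pi_k\ge\xi\ \ (k\le K),\quad\phi_{k+1}-\phi_k\ge\xi\ \ (k<K)\},\qquad\xi\ge0.$$
Floors on the weights are a familiar safeguard (Hathaway 1986). The floor on the spacings also fixes the labels.

**Proposition 1 (Uniform descent).** *Assume (A4). Let $N$ be a relatively open subset of $\Theta_0$ containing all $\theta\in\Theta_0$ with $P_\theta=P^\star$. There are $c,\xi_0,\epsilon_0>0$ such that, for $0<\xi\le\xi_0$, $\epsilon(q)\le\epsilon_0$ and $\theta\in\Theta_\xi\setminus N$,*
$$\min_{\Theta_\xi}Q_q(\cdot\mid\theta)\le D_q(\theta)-c\,\xi^3,$$
*and $\theta$ is not a Karush–Kuhn–Tucker (KKT) point of $D_q$ on $\Theta_\xi$.*

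**Theorem 2 (Global geometric convergence).** *Assume (A3) and (A4), and let $\kappa\in(\rho,1)$. There are $\xi_0,\epsilon_0>0$ such that the following hold when $\epsilon(q)\le\epsilon_0$.*

1. *$\hat\theta(q)$ is the unique minimizer of $D_q$ on $\Theta_0$. For $0<\xi\le\xi_0$, it is the only KKT point on $\Theta_\xi$.*
2. *Let $\xi_1\ge\xi_2\ge\dots>0$ satisfy $\Theta_{\xi_1}\neq\emptyset$, $\xi_m\le\xi_0$ eventually, and $\sum_m\xi_m^3=\infty$. There is $C$, independent of $q$, such that for every $\theta_0\in\bar\Theta$ and every choice of $\theta_m\in\arg\min_{\Theta_{\xi_m}}Q_q(\cdot\mid\theta_{m-1})$,*
$$\|\theta_m-\hat\theta(q)\|\le C\kappa^m\qquad\text{for all }m\ge0.$$

A constant floor $\xi\le\xi_0$ gives exactly the algorithm of LV on the parameter space $\Theta_\xi$. The choice $\xi_m=\xi_1m^{-1/4}$ requires no knowledge of $\xi_0$. In both cases the constraints become inactive after a bounded number of steps. The start may have zero weights or coincident components.

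### 3.3 HMIX without Floors

For the classical Hellinger algorithm, the dynamics alone prevent degeneracy. We use the box
$$\Theta^\square=\Delta\times\prod_k[a_k,b_k],\qquad a=a_1<\dots<a_K<\phi_1^\star,\quad\phi_K^\star<b_1<\dots<b_K=b.$$
The endpoints may differ by arbitrarily little. Staggering them prevents two components from being clipped to the same point. Put
$$\mathrm{gap}(\theta)=\min_{k<K}(\phi_{k+1}-\phi_k),\qquad V(\theta)=\min\{\pi_1,\dots,\pi_K,\mathrm{gap}(\theta)\}.$$

**Theorem 3 (Global convergence of HMIX).** *Let $G$ be the Hellinger generator and $h_\phi(y)=H(y)e^{\phi y-\Psi(\phi)}$. Assume (A3) and (A4), and let $\kappa\in(\rho,1)$. There are $\epsilon_0,C>0$ such that, when $\epsilon(q)\le\epsilon_0$, every DM sequence on $\Theta^\square$ with $V(\theta_0)>0$ satisfies*
$$\|\theta_m-\hat\theta(q)\|\le C\,V(\theta_0)^{-C}\kappa^m\qquad\text{for all }m\ge0.$$

A nearly degenerate start therefore costs only $O(\log(1/V(\theta_0)))$ additional steps.

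## 4 Asymptotic Results

### 4.1 Properties of Truncated Iterates

Let $q_n$ be random targets, and let $\theta_{m,n}$ be DM iterates for $q_n$ in one of three settings:

- (S1) that of Theorem 1, with any start in $B$;
- (S2) that of Theorem 2, with any start;
- (S3) that of Theorem 3, with $\log(1/V(\theta_{0,n}))=o_p(\log n)$.

The start may depend on the data. Write $\hat\theta_n=\hat\theta(q_n)$.

**Theorem 4 (Sharp iteration count).** *Suppose $\epsilon(q_n)\to0$ in probability, and let $0<\delta<\frac12$.*

1. *In (S1)–(S3), $\hat\theta_n\to\theta^\star$ and $\sqrt n(\theta_{m_n,n}-\hat\theta_n)\to0$ in probability, provided that*
$$m_n\ge\Big(\frac12+\delta\Big)\frac{\log n}{|\log\rho|}.\tag{4.1}$$
2. *In (S1), there is a nonempty open set of starts from which $\sqrt n\|\theta_{m_n,n}-\hat\theta_n\|\to\infty$ in probability whenever $m_n\le(\frac12-\delta)\log n/|\log\rho|$.*

By (2.1), this applies to every $L^1$-consistent density estimate, including kernel estimates. The truncated iterate then inherits any $\sqrt n$ limit law of the minimum divergence estimator.

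### 4.2 Robustness

For count data we identify that limit law under gross contamination.

**(A5)** $\mathcal Y=\{0,1,\dots\}$, $\sum\sqrt g\,U<\infty$, and $\sum gU^j<\infty$ for all $j$.

Let $Y_1,\dots,Y_n$ be i.i.d. from $g$. An adversary sees them and adds $N_n$ points, with $n/(n+N_n)\ge t_0$. Let $q_n$ be the empirical mass function of all $n+N_n$ points, and put $u=\nabla\log f_\theta|_{\theta=\theta^\star}$.

**Theorem 5 (Efficiency under gross contamination).** *Assume (A5). Suppose there are $\nu>0$ and deterministic sets $O_n$ with $g(O_n)^{1-\alpha}=O(n^{-1/2-\nu})$ such that at most $n^{1/2-\nu}$ added points lie outside $O_n$. Then, in each of (S1)–(S3) and under (4.1),*
$$\sqrt n(\theta_{m_n,n}-\theta^\star)=I^{-1}\frac1{\sqrt n}\sum_{i=1}^nu(Y_i)+o_p(1)\ \Rightarrow\ \mathcal N(0,I^{-1}).$$

This is the efficient expansion for the clean sample. With $N_n=0$ it gives the central limit theorem of LV for count data, without first-order stability and, in (S2), from an arbitrary start. For Poisson mixtures one may take $O_n=\{y\ge\log n\}$.

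**Remark (EM).** The restriction $\alpha<1$ cannot be dropped. For Poisson mixtures, an interior fixed point of EM matches the mean of $q$, and that mean is unbounded on $\{\epsilon(q)\le\epsilon_0\}$.

## 5 Extension When $K$ Is Unknown

The consistency statement of LV assumes that the DM sequence reaches a global minimizer. Under (A4) this assumption is unnecessary, and $K$ need only bound the true order, since the $\phi_k^\star$ may coincide.

**Corollary 1.** *Assume (A4). Run the iteration of Theorem 2 from arbitrary starts, with $\xi_m\downarrow0$ and $\sum\xi_m^3=\infty$. If $\epsilon(q_n)\to0$ almost surely and $m_n\to\infty$, then $P_{\theta_{m_n,n}}\to P^\star$ weakly, almost surely.*

## 6 Concluding Remarks

Neither the divergence nor the fraction of distant outliers changes the limiting local rate of DM. For totally positive components, they do not affect global convergence either.

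Our constants come from compactness and are not explicit. The examples of Balanov and Bendory (2026) suggest that they can be exponentially poor in the separation. Compactness of $\mathcal C$ matters for the outlier results, because it stops a component from following the outliers. Components with two free parameters are covered by Theorem 1 and setting (S1) only.

**Future work.** It remains open whether Theorem 3 holds for every generator in (A1), and whether global convergence survives unknown dispersion parameters.

# SUPPLEMENTARY MATERIAL

## A: Verification of the Assumptions

Throughout, the closure of $\Phi$ is a compact subset of the open parameter domain.

**Conditions (A2) and (A5).** For Poisson components and normal components with known variance, $U\le C(1+|y|)$ and $R\le Ce^{C|y|}$. The envelope $\bar h$ decays faster than every exponential. So (A2) holds for all $\alpha<1$.

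For Poisson–Gamma components, $U\le C(1+y)$ and $\bar h$ decays geometrically. So (A2) holds with $\alpha=0$, even with both parameters free. If the rate is known, the score for the shape $\phi$ is $\sum_{i<y}(\phi+i)^{-1}$ plus a constant. Then $R$ grows polynomially, and every $\alpha<1$ is allowed.

For Poisson–lognormal components, the log-intensity has posterior density proportional to $\exp\{yx-e^x-(x-\mu)^2/2\sigma^2\}$. The equation for its mode $x_0$ gives $|x_0|\le C\log(2+y)$. On each side of $x_0$, this density is $e^{-(x-x_0)^2/2\sigma^2}$ times a decreasing function of $|x-x_0|$. Hence $|x-x_0|$ is stochastically smaller than $|\mathcal N(0,\sigma^2)|$.

The ratios $\dot h/h$ and $\ddot h/h$ are posterior means of polynomials of degree at most four, so $U\le C\log^2(2+y)$. Also $\bar h$ has all moments, because the mixing densities are bounded by $Ce^{-cx^2}$. So (A2) holds with $\alpha=0$. If $\sigma$ is known, the score is $O(\log(2+y))$, so $R$ grows polynomially and every $\alpha<1$ is allowed.

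In all three count models $g$ has all moments and $U\le C(1+y)$. Cauchy–Schwarz then gives (A5).

**Condition (A4).** We use Laguerre's rule of signs (Karlin 1968). If a nonzero signed measure $\sigma$ has at most $S$ sign changes, then $z\mapsto\int e^{zx}d\sigma(x)$ has at most $S$ zeros, with multiplicity, in any open interval of absolute convergence.

For a one-parameter exponential family, applying the rule in each variable gives (i) and (ii). This covers the Poisson, normal and known-shape Poisson–Gamma cases.

In the other two cases $h_\phi(y)=\int e^{xy-e^x}r_\phi(x)\,dx/y!$, where $r_\phi(x)\propto r(x)e^{\phi x}>0$ after rescaling $\phi$.

For (i), the rule shows that $\sum c_jr_{x_j}$ has at most $S$ zeros, hence at most $S$ sign changes. Apply the rule again to $y\mapsto\int e^{xy-e^x}\sum c_jr_{x_j}(x)\,dx$. Since $\Phi$ is open, this integral converges on an open interval containing $[0,\infty)$.

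For (ii), the series $\tilde v(x)=e^{-e^x}\sum_yv(y)e^{xy}/y!$ converges absolutely for a.e. $x$ by Tonelli's theorem, and hence for all $x$. By the rule it has at most $S$ zeros. Apply the rule again to $\int vh_\phi=\int\tilde v(x)r_\phi(x)\,dx$.

**Identifiability.** Assume (A4), and split $\mathcal Y$ into $2K$ intervals $E_j$ of positive measure. Suppose $h_{x_1},\dots,h_{x_{2K}}$ were linearly dependent for distinct $x_l$. The matrix $(\int_{E_j}h_{x_l})$ would be singular, so some nonzero $v=\sum c_j1_{E_j}$ would be orthogonal to all of them. This gives $2K$ zeros from at most $2K-1$ sign changes, contradicting (ii).

The same argument with double zeros shows that $h_{x_k},\dot h_{x_k}$ $(k\le K)$ are linearly independent. This gives (A3) when the $\phi_k^\star$ are distinct.

## B: Proofs

### Continuity in the target

Write $f=f_\theta$, $p_k'=p_k(\theta')$ and $\tau_k=qw_k(\theta)/p_k'$. Subscripts $1,2$ refer to the two arguments of $Q_q$.

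**Lemma 3.** *The quantities $D_q(\theta)$, $Q_q(\theta'\mid\theta)$ and $\Lambda^{(j)}_{q,\theta}(x)$, $j\le2$, are bounded and jointly continuous in $q$, $\theta,\theta'\in\bar\Theta$ and $x\in\Phi$. Where all weights are positive, the following derivatives exist and are jointly continuous:*
$$\begin{aligned}
\nabla D_q&=-\int A(q/f)\nabla f,\\
\nabla^2D_q&=\int\big\{\omega(q/f)\nabla f\nabla f^\top/f-A(q/f)\nabla^2f\big\},\\
\nabla_1Q_q&=-\sum_k\int A(\tau_k)\nabla p_k',\\
\nabla_{11}Q_q&=\sum_k\int\big\{\omega(\tau_k)\nabla p_k'(\nabla p_k')^\top/p_k'-A(\tau_k)\nabla^2p_k'\big\},\\
\nabla_{12}Q_q&=-\sum_k\int\omega(\tau_k)\nabla p_k'\,\nabla\log w_k(\theta)^\top .
\end{aligned}$$

*Proof.* Note that $f_\theta\ge\bar h/R$. By (A1), every integrand is bounded by a constant times
$$F_q=\{\bar h+(qR)^\alpha\bar h^{1-\alpha}\}U^2\le\mathcal E+q^\alpha\mathcal E^{1-\alpha}.$$
The constant is uniform for $D,Q,\Lambda^{(j)}$, and locally uniform in the weights for the displayed derivatives. Hölder's inequality gives, for every measurable $E$ and every target,
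$$\int_EF_q\le\int_E\mathcal E+\Big(\int_E\mathcal E\Big)^{1-\alpha}.\tag{B.1}$$
This gives boundedness and justifies differentiation under the integral. It also makes the functions $F_q/\mathcal E$ uniformly integrable for the finite measure with density $\mathcal E$. A convergent sequence of targets has an a.e. convergent subsequence, so Vitali's theorem gives continuity. ∎

If $\epsilon(q_i)\to0$, then $q_i\to tg$ along a subsequence, for some $t\in[t_0,1]$. Along that subsequence, all the quantities in Lemma 3 converge uniformly on compact subsets of their parameter domains.

### Proof of Theorem 1

At $q=tg$ and $\theta=\theta'=\theta^\star$, every ratio $\tau_k$ equals $t$. Since $\sum_k\int p_k\equiv1$, Lemma 3 gives
$$\nabla_{11}Q=\omega(t)I_c,\qquad\nabla_{12}Q=-\omega(t)(I_c-I),\qquad\nabla^2D=\omega(t)I.\tag{B.2}$$
Here $\omega(t)$ is bounded away from zero on $[t_0,1]$. Hence there is a closed ball $B'\subset N_0$ about $\theta^\star$ such that, for $\theta,\theta'\in B'$ and small $\epsilon(q)$,
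$$\nabla_{11}Q_q\succ0,\qquad\nabla^2D_q\succ0,\qquad\|(\nabla_{11}Q_q)^{-1}\nabla_{12}Q_q+J\|\le\kappa-\rho.\tag{B.3}$$

Every solution $\theta'$ of the M-step satisfies $Q_q(\theta'\mid\theta)\le Q_q(\theta^\star\mid\theta)$. By Lemmas 1 and 3 and compactness, all $\theta'\in\bar\Theta$ satisfying this inequality tend to $\theta^\star$ as $\epsilon(q)\to0$ and $\theta\to\theta^\star$.

Thus, for small $r$ and $\epsilon_0$ and for $\|\theta-\theta^\star\|<2r$, all solutions are interior to $B'$. By strict convexity the solution is unique and does not depend on $\Theta$. The implicit function theorem and (B.3) give $\|\nabla M_q-J\|\le\kappa-\rho$. So $M_q$ is $\kappa$-Lipschitz on the ball $B$ of radius $r$.

Decrease $\epsilon_0$ until $\|M_q(\theta^\star)-\theta^\star\|\le(1-\kappa)r/2$. Then $M_q(B)\subset B$, and the fixed point obeys
$$\|\hat\theta(q)-\theta^\star\|\le\frac{\|M_q(\theta^\star)-\theta^\star\|}{1-\kappa}\longrightarrow0\qquad\text{as }\epsilon(q)\to0.$$
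At the fixed point, $\nabla D_q=\nabla_1Q_q=0$. This proves parts 1 and 2, and (B.2) identifies the Jacobian.

For the lower bound, let $\Pi$ be the orthogonal projection onto the top eigenspace of $J$. Let $\rho_2<\rho$ be the next eigenvalue, or $0$ if there is none. Take $\zeta\in(0,\kappa-\rho)$ with $4\zeta\le\rho-\rho_2$ and $\rho-2\zeta\ge\kappa'$. Repeat the construction with $\rho+\zeta$ in place of $\kappa$, obtaining a ball $B_\zeta\subset B$.

For starts in $B_\zeta$, the errors $e_m=\theta_m-\hat\theta(q)$ satisfy $\|e_{m+1}-Je_m\|\le\zeta\|e_m\|$. If $\|\Pi^\perp e_m\|\le\|\Pi e_m\|$, then
$$\|\Pi e_{m+1}\|\ge(\rho-2\zeta)\|\Pi e_m\|\ge(\rho_2+2\zeta)\|\Pi e_m\|\ge\|\Pi^\perp e_{m+1}\|.$$
So this cone is invariant, and inside it $\|e_m\|\ge(\kappa')^m\|\Pi e_0\|$. Take the starts in an open ball whose closure lies in
$$\{\theta\in B_\zeta:\|\Pi^\perp(\theta-\theta^\star)\|<\|\Pi(\theta-\theta^\star)\|\}.$$
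For small $\epsilon(q)$, part 2 puts $e_0$ in the cone with $\|\Pi e_0\|\ge c$. ∎

### Proof of Proposition 1

*Step 1: a quadratic bound.* Let $\theta\in\Theta_\xi$. Call $\theta'=(\pi',\psi)\in\Theta_\xi$ an *elementary move* if either $\pi'=\pi$, or $\psi=\phi$ and $\pi_k'\ge\pi_k/2$ for all $k$.

At each point $(\tilde\pi,\tilde\phi)$ of the segment from $\theta$ to such a $\theta'$, we have $\tau_kh_{\tilde\phi_k}\le2qR$. By the formula for $\nabla_{11}Q_q$ and (B.1), the second derivative of $Q_q(\cdot\mid\theta)$ along the segment is at most $2C_1W$, where
$$W=\sum_k\Big\{\frac{(\pi_k'-\pi_k)^2}{\pi_k}+\pi_k(\psi_k-\phi_k)^2\Big\}.$$
The constant $C_1$ does not depend on $q$, $\theta$ or $\xi$. Therefore $D_q(\theta)-Q_q(\theta'\mid\theta)\ge\Gamma(\theta')$, where
$$\Gamma(\theta')=\sum_k\big\{(\pi_k'-\pi_k)\Lambda(\phi_k)+\pi_k(\psi_k-\phi_k)\Lambda'(\phi_k)\big\}-C_1W.$$
The sum equals $-\nabla D_q(\theta)^\top(\theta'-\theta)$. Both assertions therefore follow once some elementary move has $\Gamma\ge c\xi^3$.

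*Step 2: passage to a limit.* Suppose this fails for all $c,\xi_0,\epsilon_0$. Then there is a sequence with $\xi\to0$, $q\to tg$, $\theta\to\bar\theta\in\Theta_0\setminus N$ and $\max\Gamma=o(\xi^3)$. We suppress its index. By Lemma 3, $\Lambda\to\bar\Lambda:=\Lambda_{tg,\bar\theta}$ in $C^2[a,b]$.

Fix $(\pi^\circ,\phi^\circ)\in\Theta_0$, and choose $(\pi^\xi,\phi^\xi)\in\Theta_\xi$ converging to it. The move $\pi'=\pi+\xi^2(\pi^\xi-\pi)$ has $W=O(\xi^3)$. Dividing $\Gamma$ by $\xi^2$ and passing to the limit gives
$$\sum_k\pi_k^\circ\bar\Lambda(\bar\phi_k)\le\sum_k\bar\pi_k\bar\Lambda(\bar\phi_k)=0.$$
Hence $\bar\Lambda(\bar\phi_k)\le0$ for every $k$, with equality at the atoms of $P_{\bar\theta}$.

The move $\psi=\phi+\xi(\phi^\xi-\phi)$ has $W=O(\xi^2)$. Dividing $\Gamma$ by $\xi$ gives
$$\sum_k\bar\pi_k(\phi_k^\circ-\bar\phi_k)\bar\Lambda'(\bar\phi_k)\le0.$$
Choose $\phi^\circ$ by slightly shifting all coordinates of $\bar\phi$ that equal a given atom $x$. This shows $\bar\Lambda'(x)\le0$ if $x<b$, and $\bar\Lambda'(x)\ge0$ if $x>a$. Since $\bar\theta\notin N$, the measure $P_{\bar\theta}$ is spurious.

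*Step 3: splitting an atom.* By Lemma 2, $\bar\Lambda>0$ off the atoms, so every $\bar\phi_k$ is an atom. There are fewer than $K$ atoms, so some atom $x\in(a,b)$ is shared. Let $j<k$ be the first and last indices at $x$, and put $c_1=\bar\Lambda''(x)/4>0$. Since $\phi_k-\phi_j\ge\xi$, eventually
$$\Lambda'(\phi_k)-\Lambda'(\phi_j)\ge2c_1\xi.$$
So $\Lambda'(\phi_k)\ge c_1\xi$ or $\Lambda'(\phi_j)\le-c_1\xi$. Accordingly, move $\phi_k$ right or $\phi_j$ left by $c_1\xi/(2C_1)$. This is eventually feasible, because the next component or endpoint in that direction stays a positive distance away. The moved component has weight at least $\xi$, so $\Gamma\ge c_1^2\xi^3/(4C_1)$. This is a contradiction. ∎

### Proof of Theorem 2

By (A3) the $\phi_k^\star$ are distinct, so $\theta^\star$ is the only point of $\Theta_0$ representing $g$. Choose $N_0$ and $\xi_0$ so small that $N_0\subset\Theta_{\xi_0}$. Take $B$ from Theorem 1. Apply Proposition 1 with $N=\operatorname{int}B$, decreasing $\xi_0$ and $\epsilon_0$ as needed.

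By Lemmas 1 and 3, for small $\epsilon_0$ we have $D_q>D_q(\theta^\star)$ on $\Theta_0\setminus N$. Proposition 1 excludes KKT points outside $N$. Strict convexity on $B$ now gives part 1.

For $m\ge2$ we have $\theta_{m-1}\in\Theta_{\xi_m}$. Once $\xi_m\le\xi_0$, each step starting outside $B$ lowers $D_q$ by at least $c\xi_m^3$. Since $D_q$ is uniformly bounded and $\sum\xi_m^3=\infty$, there is a time $T$ by which the sequence is in $B$ with $\xi_m\le\xi_0$. This $T$ does not depend on $q$, $\theta_0$ or the chosen minimizers. Theorem 1 then gives $\|\theta_m-\hat\theta(q)\|\le\operatorname{diam}(\bar\Theta)\,\kappa^{m-T}$ for all $m$. ∎

### Proof of Theorem 3

As in the EM analysis of Balanov and Bendory (2026), we must exclude merging locations and vanishing weights. Here the M-step may also jump between minimizers while barely lowering the objective. Take $N_0\subset\Theta^\square$ and $B$ from Theorem 1.

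*Step 1: the update.* We have $L(x,z)=2z-4\sqrt{xz}$. Put $\mathcal A(\theta)=\int\sqrt{qf_\theta}\in[0,1]$, so that $D_q=2-4\mathcal A$. Define
$$\mathcal K_\theta(x)=\log\int\sqrt{q/f_\theta}\,He^{xy}=\Psi(x)+\log\{\mathcal A(\theta)+\Lambda_{q,\theta}(x)/2\}.$$
The second derivative $\mathcal K_\theta''$ is a variance, and it is positive when $q=tg$. By Lemma 3, for small $\epsilon(q)$ we have $|\mathcal K_\theta|\le C$ and $\mathcal K_\theta''\ge c$ on $[a,b]$, uniformly in $\theta$. We consider only such $q$. For $\theta'=(\pi',\psi)$,
$$Q_q(\theta'\mid\theta)=2-4\sum_k\sqrt{\pi_k\pi_k'}\,Z(\phi_k,\psi_k),\qquad\log Z(x,z)=\mathcal K_\theta\Big(\frac{x+z}2\Big)-\frac{\Psi(x)+\Psi(z)}2.$$

Let $V(\theta)>0$, and let $\theta'$ solve the M-step. By Cauchy–Schwarz, $\psi_k$ maximizes $Z(\phi_k,\cdot)$ on $[a_k,b_k]$. Writing $Z_k$ for the maximum, we also have $\pi_k'=\pi_kZ_k^2/\bar Z^2$, where $\bar Z^2=\sum_j\pi_jZ_j^2$. Lemma 1 gives $\bar Z\le\mathcal A(\theta')$, and $Z_k\ge Z(\phi_k,\phi_k)$. Hence
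$$\frac{\pi_k'}{\pi_k}\ge\Big(\frac{\mathcal A(\theta)+\Lambda_{q,\theta}(\phi_k)/2}{\mathcal A(\theta')}\Big)^2.\tag{B.4}$$

Let $j<k$. If $\psi_j>\psi_k$, exchanging them is feasible and increases $Z(\phi_j,\psi_j)Z(\phi_k,\psi_k)$, by strict convexity of $\mathcal K_\theta$. So $\psi_j\le\psi_k$.

Let $\sigma>0$ be the smallest of the spacings $a_{l+1}-a_l$ and $b_{l+1}-b_l$. If $\psi_k-\psi_j<\sigma$, then $\psi_k<b_k$ and $\psi_j>a_j$. The one-sided optimality conditions then give
$$\Psi'(\psi_k)-\Psi'(\psi_j)\ge\mathcal K_\theta'\Big(\frac{\phi_k+\psi_k}2\Big)-\mathcal K_\theta'\Big(\frac{\phi_j+\psi_j}2\Big).\tag{B.5}$$
Since $\mathcal K_\theta''\ge c$, and $\Psi''$ and $\log Z$ are bounded, there is $c_0\in(0,1)$ such that
$$\psi_k-\psi_j\ge c_0(\phi_k-\phi_j),\qquad c_0\le\pi_k'/\pi_k\le1/c_0.\tag{B.6}$$
For $\psi_k-\psi_j\ge\sigma$, the first inequality holds once $c_0\le\sigma/(b-a)$. In particular $V(\theta')\ge c_0V(\theta)$ at every step.

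*Step 2: limits of slow steps.* Call a step *$\eta$-slow* if $V(\theta)>0$, $\theta\notin B$, $\epsilon(q)\le\eta$ and $D_q(\theta)-D_q(\theta')\le\eta$. A *stall* is a limit $(tg,\bar\theta,\bar\theta')$ of $\eta$-slow steps $(q,\theta,\theta')$ as $\eta\to0$. The stalls form a compact set. At a stall, Lemmas 1 and 3 give
$$D_{tg}(\bar\theta)=\min_{\Theta^\square}Q_{tg}(\cdot\mid\bar\theta)=Q_{tg}(\bar\theta'\mid\bar\theta)=D_{tg}(\bar\theta')>L(t,1).$$

The last equality forces $\sum_k\sqrt{w_k(\bar\theta)w_k(\bar\theta')}=1$ a.e., so the two sets of responsibilities agree. Thus each of $\bar\theta,\bar\theta'$ minimizes its own surrogate. Varying the weights and locations of the components with positive weight gives (3.1). So $P_{\bar\theta}$ and $P_{\bar\theta'}$ are both spurious.

Equality of responsibilities also gives $p_k(\bar\theta')/p_k(\bar\theta)=f_{\bar\theta'}/f_{\bar\theta}$ whenever $\bar\pi_k>0$. These components therefore all move by the same amount $\beta$, and $f_{\bar\theta'}/f_{\bar\theta}\propto e^{\beta y}$. Hence $\mathcal K_{\bar\theta}(x)-\mathcal K_{\bar\theta'}(x+\beta/2)$ is constant. At each atom $z$ of $P_{\bar\theta'}$, Lemma 2 now gives
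$$\mathcal K_{\bar\theta}''(z-\beta/2)=\Psi''(z)+\frac{\Lambda''_{tg,\bar\theta'}(z)}{2\mathcal A(\bar\theta')}>\Psi''(z).\tag{B.7}$$

The masses of all atoms occurring in stalls are bounded away from zero. Otherwise, along a convergent sequence of stalls, an atom of vanishing mass would tend to a zero $x$ of the limiting $\Lambda$. By Lemma 2, $x$ is an atom of the limit, so a second atom, of nonvanishing mass, also tends to $x$. The derivative $\Lambda'$ vanishes at both. Rolle's theorem would give $\Lambda''(x)=0$ in the limit, contradicting Lemma 2.

Write this lower bound as $2K\varpi\le1$. Call a component *heavy* if its weight is at least $\varpi$, and let $r_k(\theta)$ be the distance from $\phi_k$ to the nearest heavy component. Along steps converging to a stall, heavy components tend to atoms, and every atom is the limit of a heavy component. Therefore
$$r_k(\theta)\to\operatorname{dist}(\bar\phi_k,\operatorname{supp}P_{\bar\theta}),\tag{B.8}$$
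and likewise for $\theta'$.

*Step 3: repulsion.* There is $\zeta\in(0,\sigma/8)$ such that every $\zeta$-slow step has the following property.

(a) If $j<k$ and both $\psi_j,\psi_k$ lie within $4\zeta$ of one heavy component $l$ of $\theta'$, then $\psi_k-\psi_j\ge(1+\zeta)(\phi_k-\phi_j)$.

If not, take counterexamples with $\zeta\to0$ and fixed $j,k,l$, converging to a stall. Then $\psi_j,\psi_k,\psi_l$ tend to an atom $z$ of $P_{\bar\theta'}$. By (B.6), $\phi_j,\phi_k,\phi_l$ tend to $z-\beta$. Divide (B.5) by $\psi_k-\psi_j>0$, and use $\phi_k-\phi_j>(\psi_k-\psi_j)/(1+\zeta)$. In the limit, $\Psi''(z)\ge\mathcal K_{\bar\theta}''(z-\beta/2)$, contradicting (B.7).

Fix this $\zeta$, and call component $k$ *stray* if $r_k\ge\zeta$. There is $\eta\in(0,\zeta)$ such that every $\eta$-slow step has two further properties.

(b) A stray component $k$ of $\theta$ is stray in $\theta'$, and $\pi_k'\ge(1+\eta)\pi_k$.

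(c) If $\theta'$ has no stray component, then $\mathrm{gap}(\theta')\ge(1+\zeta)\,\mathrm{gap}(\theta)$.

Again, consider counterexamples with $\eta\to0$ converging to a stall.

For (b), (B.8) puts $\bar\phi_k$ at distance at least $\zeta$ from every atom of $P_{\bar\theta}$. So $\Lambda_{tg,\bar\theta}(\bar\phi_k)>0$, and (B.4) gives $\liminf\pi_k'/\pi_k>1$. Suppose $k$ is not stray in $\theta'$. Then $|\psi_k-\psi_l|<\zeta$ for some heavy component $l$ of $\theta'$, and (a) gives $|\phi_k-\phi_l|\le\zeta/(1+\zeta)$. But $\pi_l\ge c_0\varpi$, so $\bar\phi_l$ is an atom of $P_{\bar\theta}$. This is a contradiction.

For (c), all $K$ locations of $\bar\theta'$ lie within $\zeta$ of fewer than $K$ atoms. So eventually $\mathrm{gap}(\theta')\le3\zeta$. The closest pair in $\theta'$ then lies within $4\zeta$ of one heavy component, and (a) gives the asserted inequality.

*Step 4: counting steps.* Take $\epsilon_0\le\eta$, and put $\ell_m=\log(1/V(\theta_m))\ge\log2$. By (B.6), $\ell_{m+1}\le\ell_m+\log(1/c_0)$.

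Consider a run of consecutive $\eta$-slow steps beginning at time $m$. The gap cannot exceed $b-a$. So by (c), within $C\ell_m$ steps either the run ends or a stray component appears. That component has weight at least $e^{-C'\ell_m}$, so by (b) the run ends within $C''\ell_m$ further steps. Thus a run and the step following it take $O(\ell_m)$ steps and multiply $\ell$ by at most a constant.

Since $D_q\in[-2,2]$, at most $4/\eta$ steps before entry into $B$ fail to be $\eta$-slow. The entry time is therefore at most $C\ell_0$. Theorem 1 gives $\|\theta_m-\hat\theta(q)\|\le\operatorname{diam}(\bar\Theta)\,\kappa^{m-C\ell_0}$, as required. ∎

### Proof of Theorem 4

Consistency of $\hat\theta_n$ is part 2 of Theorem 1. Choose $\kappa\in(\rho,1)$ with $(\frac12+\delta)|\log\kappa|>\frac12|\log\rho|$. Then $\sqrt n\,\kappa^{m_n}\le n^{-c}$ for some $c>0$. Theorems 2 and 3 give part 1 in (S2) and (S3).

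In (S1), once $\epsilon(q_n)$ is small, the iterates enter the ball associated with this $\kappa$ in a bounded number of steps. Theorem 1 then gives the same conclusion.

For part 2, apply part 3 of Theorem 1 with $\kappa'<\rho$ chosen so that $(\frac12-\delta)|\log\kappa'|<\frac12|\log\rho|$. ∎

### Proof of Theorem 5

Write $q_n=t_n(g_n+e_n)$, where $t_n=n/(n+N_n)$ and $g_n$ is the empirical mass function of the clean sample. Then $e_n\ge0$ and $\sum_{O_n^c}e_n\le n^{-1/2-\nu}$. Hence
$$\epsilon(q_n)\le\sum|g_n-g|+g(O_n)+n^{-1/2-\nu}\to0\quad\text{a.s.}$$
By Theorem 4 it suffices to expand $\hat\theta_n$. We have $|u|\le CU$ and $\sum ug=0$, so
$$-\nabla D_{q_n}(\theta^\star)=\sum\{A(q_n/g)-A(t_n)\}\,ug.\tag{B.9}$$
Let $E_n=O_n\cup\{U>n^{\nu/2}\}$. By (A5) and Markov's inequality, $g(E_n)^{1-\alpha}=O(n^{-1/2-\nu})$.

*The sum over $E_n$.* By (A1), (A5) and two applications of Hölder's inequality, this part of (B.9) has norm at most
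$$C\sum_{E_n}(g+q_n^\alpha g^{1-\alpha})U\le C\Big(\sum_{E_n}gU^{1/(1-\alpha)}\Big)^{1-\alpha}\le C_\vartheta\,g(E_n)^{(1-\alpha)(1-\vartheta)}$$
for every $\vartheta\in(0,1)$. For small $\vartheta$ this is $o(n^{-1/2})$.

*The sum over $E_n^c$.* Uniformly in $t\in[t_0,1]$ and $x\ge0$,
$$|A(tx)-A(t)-\omega(t)(x-1)|\le C(\sqrt x-1)^2.$$
On $[\frac12,2]$ this is Taylor's theorem, and elsewhere the left side is at most $C(1+x)$. Take $x=(g_n+e_n)/g$, and note that $g(\sqrt x-1)^2\le2e_n+2(\sqrt{g_n}-\sqrt g)^2$. This part of (B.9) therefore equals
$$\omega(t_n)\sum_{E_n^c}(g_n-g)u+O\Big(\sum_{E_n^c}e_nU\Big)+O\Big(\sum(\sqrt{g_n}-\sqrt g)^2U\Big).$$

The first error is $O(n^{-1/2-\nu/2})$. For the second, the bound $(\sqrt{g_n}-\sqrt g)^2\le\min\{|g_n-g|,(g_n-g)^2/g\}$ gives
$$\sqrt n\,\mathbb E(\sqrt{g_n}-\sqrt g)^2\le\min(\sqrt g,n^{-1/2}).$$
By (A5) and dominated convergence, the second error is $o_p(n^{-1/2})$. Also
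$$n\,\mathbb E\Big|\sum_{E_n}(g_n-g)u\Big|^2\le\sum_{E_n}g|u|^2\to0.$$

*Conclusion.* Combining these estimates,
$$-\nabla D_{q_n}(\theta^\star)=\frac{\omega(t_n)}n\sum_{i=1}^nu(Y_i)+o_p(n^{-1/2}).$$
With probability tending to one, $\nabla D_{q_n}(\hat\theta_n)=0$. Integrate the Hessian along the segment from $\theta^\star$ to $\hat\theta_n$. By Lemma 3 and (B.2),
$$-\nabla D_{q_n}(\theta^\star)=\{\omega(t_n)I+o_p(1)\}(\hat\theta_n-\theta^\star).$$
The factor $\omega(t_n)$ is bounded away from zero and cancels. The central limit theorem completes the proof. ∎

### Proof of Corollary 1

Work on the event $\epsilon(q_n)\to0$, and let $t_n$ attain the minimum in $\epsilon(q_n)$. For $\zeta>0$, apply Proposition 1 with
$$N=\{\theta\in\Theta_0:\ \max_{t_0\le t\le1}[D_{tg}(\theta)-L(t,1)]<\zeta\}.$$
As in the proof of Theorem 2, for large $n$ the iterates visit $N$ at some time $m\ge1$ that is bounded independently of $n$. Afterwards $D_{q_n}$ does not increase. By Lemma 3, $\sup_\theta|D_{q_n}-D_{t_ng}|\to0$. Hence
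$$\limsup_n\{D_{t_ng}(\theta_{m_n,n})-L(t_n,1)\}\le\zeta.$$
Since $\zeta$ is arbitrary, Lemma 1 shows that every limit point $\theta$ of $\theta_{m_n,n}$ has $f_\theta=g$. Identifiability gives $P_\theta=P^\star$. ∎

## References

Al Mohamad, D. and Broniatowski, M. (2016). A proximal point algorithm for minimum divergence estimators with application to mixture models. *Entropy* 18, 277.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 77–120.

Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5, 445–463.

Cutler, A. and Cordero-Braña, O. I. (1996). Minimum Hellinger distance estimation for finite mixture models. *J. Amer. Statist. Assoc.* 91, 1716–1723.

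Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39, 1–38.

Douc, R. and Le Corff, S. (2023). Asymptotic convergence of iterative optimization algorithms. arXiv:2302.12544.

Hathaway, R. J. (1986). A constrained EM algorithm for univariate normal mixtures. *J. Statist. Comput. Simul.* 23, 211–230.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* 29.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Karlis, D. and Xekalaki, E. (1998). Minimum Hellinger distance estimation for Poisson mixtures. *Comput. Statist. Data Anal.* 29, 81–103.

Li, L. and Vidyashankar, A. N. (2025). Divergence-minimization for latent-structure models: monotone operators, contraction guarantees, and robust inference. arXiv:2511.17974.

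Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22, 1081–1114.

Lindsay, B. and Roeder, K. (1997). Moment-based oscillation properties of mixture models. *Ann. Statist.* 25, 378–386.

Mallik, K. (2026). Quotient EM under misspecification: tight local rates and finite-sample bounds in general integral probability metrics. arXiv:2601.01051.

Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *J. Amer. Statist. Assoc.* 82, 802–807.

Zhang, H. and Hao, L. (2026). Robust mixture regressions and EM algorithms via the log-truncated likelihood. arXiv:2611.30635.
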